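# DeepONets of Nearly Optimal Size for Nonlinear Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithms, how large a DeepONet must be to approximate the solution operator of a stable second-order equation with polynomial nonlinearity on the $d$-dimensional cube. For sources in a bounded subset of $H^s$, a DeepONet with $\mathcal N$ parameters attains the $H^2$ error $\mathcal N^{-s/d}$ times a power of $\log\mathcal N$. If the sources fill a ball, no DeepONet beats $\mathcal N^{-s/d}$ for any single such equation. The equation may be fully nonlinear, and the solutions may have corner singularities. The previous bound in this setting was a negative power of $\log\mathcal N$. Our essential extra hypothesis is an $H^2$ estimate for the linearized equation; without it, we show that the exact worst-case rate is $(\log\mathcal N)^{-s/d}$. We also obtain an algebraic generalization rate for the truncated physics-informed loss.

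## 1. Introduction

Operator learning replaces repeated calls to a PDE solver by one trained network. We consider the map $\mathcal G_*:f\mapsto u$ defined by

$$\mathcal Lu=f\ \text{ in }\Omega=(0,1)^d,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$

where $\mathcal L$ is a second-order differential operator, possibly nonlinear. A DeepONet [1] has the form

$$\mathcal G(f)(y)=\sum_{k=1}^p\underbrace{\mathcal B_k(\mathcal Df)}_{\text{branch}}\ \underbrace{\mathcal T_k(y)}_{\text{trunk}}, \tag{2}$$

where $\mathcal Df$ lists the values of $f$ at $m$ sensors. Physics-informed training minimizes the residual of (1), so the relevant error is measured in $H^2$.

Yang [2, Theorem 1] treats periodic sources in $H^s$ and solutions in $W^{n,\infty}$. With $O(9^mq)$ parameters in each branch network, the error bound there is

$$C\left(p^{-\frac{n-2}d}+p^{\frac2d}m^{-\frac{s-s'}d}+m^{\frac{s'}d}p^{\frac2d}q^{-\frac\lambda m}\right),\qquad n+\tfrac d2<s'<s,\quad 1\le\lambda\le2 .$$

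In terms of the total size $\mathcal N$, the balanced rate is

$$\left(\frac{\log\log\mathcal N}{\log\mathcal N}\right)^{\frac{s-s'}d\left(1-\frac2n\right)}. \tag{3}$$

**Q1:** What is the true approximation rate of DeepONet for (1)?

For stable equations with polynomial nonlinearity, the answer is $\mathcal N^{-s/d}$ up to logarithms. This is the rate at which the source itself can be recovered from $\mathcal N$ samples. The proof of (3) treats $\mathcal G_*$ as an arbitrary Lipschitz map, whereas we use that it inverts a local operator.

The generalization bound of [2, Theorem 2] is the square root of a pseudo-dimension divided by the sample size, up to logarithms. Combined with (3), it gives logarithmic convergence.

**Q2:** Can physics-informed training converge algebraically in the number of samples?

It can, for the residual loss truncated at a fixed level.

### 1.1 Contributions and Organization of the Paper

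Section 2 gives the setting. Section 3 contains the main result, Theorem 1, which also dispenses with periodicity of the sources, a question left open in [2]. Section 4 gives the matching lower bound (Theorem 2). It also shows that, under the hypotheses of [2] alone, (3) improves to the sharp rate $(\log\mathcal N)^{-s/d}$ (Theorem 3). Section 5 treats generalization. The longer proofs are in the appendices.

### 1.2 Related works

**Lipschitz operators:** Rates of the type $\log\log\mathcal N/\log\mathcal N$ appear in [2, 3] and, for several inputs and Sobolev losses, in [4]. Lanthaler and Stuart [5] and Lanthaler [6] proved that general Lipschitz operators require exponential size; see also [7]. Theorem 3 uses the covering and packing ideas of these works.

**Solution operators:** Algebraic rates are known for holomorphic operators [8]. They also follow from emulating a numerical method, an idea that we adopt. Kovachki, Lanthaler and Mishra [9] emulate spectral methods for periodic Darcy and Navier–Stokes problems. Marcati and Schwab [10] treat linear elliptic problems in polytopes, and Heiß, Gühring and Eigel [11] emulate multigrid. Contraction mappings are unrolled in [12, 13].

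The closest recent work is by Schaeffer [14]. It gives algebraic bounds for semilinear parabolic equations, with lower bounds when the nonlinearity or the spectrum varies. We allow nonlinearity in the highest derivatives, assume neither a contractive formulation nor a convergent scheme, and match the exponent for each fixed equation. We know of no earlier result of this kind.

**Regularity and solvers:** Anisotropic weighted regularity and graded meshes are well developed for linear problems on polyhedra [15, 16]. We derive the version we need from stability, by applying Nirenberg's method of differences along vector fields tangent to the boundary. Our iteration is Zarantonello's [17], applied to a clipped least-squares equation. The preconditioner follows the known idea of approximating an inverse by a short sum of Kronecker products [18].

## 2. Preliminaries

### 2.1 Notations

**1.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. We put $J_\ell v=(D^\alpha v)_{|\alpha|\le\ell}$ and $J=J_2$.

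**2.** Let $V=H^2(\Omega)\cap H^1_0(\Omega)$. Expansion in sine series shows that sine polynomials are dense in $V$ and that

$$\|v\|_{H^2}^2\asymp\|\Delta v\|^2\asymp\sum_i\|\partial_i^2v\|^2,\qquad v\in V. \tag{4}$$

**3.** Let $\sigma_1(x)=\max\{x,0\}$ and $\sigma_2=\sigma_1^2$. As in [19], a network is a directed acyclic graph with affine output units. Its *size* is the number of weights and biases, and its *depth* is the length of its longest path. ReLU networks use $\sigma_1$, and $\sigma_2$-networks may use both activations. Linear maps are realized through $x=\sigma_1(x)-\sigma_1(-x)$.

**4.** The encoder is $\mathcal Df=(f(\nu/N))_{\nu\in\{0,\dots,N-1\}^d}$, so $m=N^d$. The branch $\mathcal B=(\mathcal B_k)_{k\le p}$ is one network, whose size we denote by $q$ from now on. The *total size* $\mathcal N$ is $m+q$ plus the sizes of all trunk networks. For $\mathbf c\in\mathbb R^p$, let $v_{\mathbf c}=\sum_kc_k\mathcal T_k$.

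**5.** Constants $C,c>0$ may depend on the equation, the set of sources and the fixed exponents. They do not depend on the individual source, the accuracy, the mesh or the sample sizes.

### 2.2 Error components in physics-informed training

Fix $\ell\in\{0,1,2\}$ and let

$$\mathcal Lv=\sum_{|\alpha|\le2}a_\alpha(y)D^\alpha v+F(y,J_\ell v), \tag{5}$$

where $a_\alpha$ and $F(y,\xi)$ are smooth on their Euclidean spaces. The case $\ell=2$ includes every smooth fully nonlinear operator. We call $F$ *polynomial* if it is a polynomial in $\xi$ with coefficients smooth in $y$. The linearization at $u$ is

$$\mathcal L'(u)v=\sum_\alpha a_\alpha D^\alpha v+\nabla_\xi F(y,J_\ell u)\cdot J_\ell v .$$

**Assumption 1.** Let $s>d/2$, let $\mathcal X$ be bounded in $H^s(\Omega)$, and let $\mathcal G_*:\mathcal X\to V$ satisfy $\mathcal L\mathcal G_*(f)=f$. Put $\mathcal Y=\mathcal G_*(\mathcal X)$.

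(i) $\|\mathcal G_*(f_1)-\mathcal G_*(f_2)\|_{H^2}\le C\|f_1-f_2\|$ for $f_1,f_2\in\mathcal X$.

(ii) $\mathcal Y$ is bounded in $W^{2,b}(\Omega)\cap C^{\ell,\gamma}(\overline\Omega)$ for some $b>2$ and $0<\gamma\le1$.

(iii) $\|v\|_{H^2}\le C\|\mathcal L'(u)v\|$ for all $u\in\mathcal Y$ and $v\in V$.

For comparison, we denote by **(Y)** the hypotheses of [2, Theorem 1]:

- $\mathcal X$ is bounded in $H^s(\mathbb T^d)$, with $s>n+d/2$, and $\mathcal G_*$ takes values in $H^s(\mathbb T^d)$;
- $\mathcal G_*$ satisfies (i) and is Lipschitz on $\mathcal X$ in the $W^{n,\infty}$ norm;
- $\mathcal L$ is Lipschitz from $H^2$ to $L^2$.

We take $n\ge3$, since the bound of [2] does not tend to zero for $n=2$. Then (Y) implies (i) and (ii). Polynomial structure is also assumed in [2], for the generalization theorem.

Condition (iii) is the infinitesimal form of the a priori estimate behind (i). Suppose that $\|u-v\|_{H^2}\le C\|\mathcal Lu-\mathcal Lv\|$ whenever $v-u$ is a small multiple of a sine polynomial. Then differentiation and density give (iii). For linear $\mathcal L$, it is the usual $H^2$ estimate.

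*Example 1.* Take $\mathcal Lu=-\Delta u+u^3-u$, $\ell=0$, and any ball $\mathcal X$ of $H^s(\Omega)$. The operator is strongly monotone because $d\pi^2>1$. The maximum principle bounds $u$, and hence $\Delta u$. Odd reflection and the Calderón–Zygmund estimate give (ii). Differences and linearizations involve $-\Delta+a$ with $-1\le a\le C$, so the energy estimate and (4) give (i) and (iii).

*Example 2.* Take $\mathcal Lu=-\Delta u+(\partial_1^2u)^3$ and $\ell=2$. Let $\mathcal X$ be a small ball of $2$-periodic $H^s$ functions that are odd in each variable. The inverse function theorem gives solutions that are small in $H^{s+2}\subset C^{2,\gamma}$. Conditions (i) and (iii) follow from (4) by perturbation.

The approximation error is

$$\mathcal E(\mathcal G)=\sup_{f\in\mathcal X}\|\mathcal G_*(f)-\mathcal G(f)\|_{H^2(\Omega)}.$$

For training, draw independently $f_1,\dots,f_M$ from a probability measure $\mu$ on $\mathcal X$, and $y_1,\dots,y_P$ uniformly from $\Omega$. For a DeepONet $\mathcal G_\theta$, let $R_\theta(f,y)=\mathcal L\mathcal G_\theta(f)(y)-f(y)$, and set

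$$L_D^B(\theta)=\iint\min\{R_\theta^2,B^2\}\,dy\,d\mu,\qquad L_S^B(\theta)=\frac1{MP}\sum_{i,j}\min\{R_\theta(f_i,y_j)^2,B^2\}.$$

We omit the superscript when $B=\infty$. The trunks in Theorem 1 vanish on $\partial\Omega$, so no boundary loss is needed.

## 3. Approximation Error

The construction has three steps. We choose a trunk space that resolves all solutions, use the sensors to locate the source among finitely many neighborhoods, and solve the equation in each neighborhood.

**Theorem 1.** *Let Assumption 1 hold with $F$ polynomial. For every sufficiently small $\varepsilon>0$, there is a DeepONet with $\mathcal E(\mathcal G)\le\varepsilon$ and*

$$m\le C\varepsilon^{-d/s},\qquad p\le C\varepsilon^{-d/s}|\log\varepsilon|^{d},\qquad q\le C\varepsilon^{-d/s}|\log\varepsilon|^{d+2}.$$

*Its branch is a ReLU network of depth at most $C|\log\varepsilon|^2$. Each trunk is a $\sigma_2$-network of size at most $C$ that vanishes on $\partial\Omega$. Consequently, total size at most $\mathcal N$ suffices for*

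$$\mathcal E(\mathcal G)\le C\,\mathcal N^{-s/d}(\log\mathcal N)^{s(d+2)/d}.$$

*If $F$ is only smooth, the first assertion holds with $q\le C\varepsilon^{-d/s-\kappa}$, for any fixed $\kappa>0$.*

**Remark 1.** The improvement over (3) does not depend on how parameters are counted. Removing connections that skip layers multiplies $q$ by $O(|\log\varepsilon|^2)$. Using $p$ separate branch networks, as in [2], requires at most $p$ copies. Even if the zero entries of all weight matrices are counted, the size remains polynomial in $1/\varepsilon$.

Throughout, fix an integer $r>s+1$.

### 3.1 From stability to the trunk network

Solutions need not belong to $H^{s+2}$, because of edges and corners. They do gain $s$ derivatives along flows that preserve the cube.

Fix a coordinate $i$. Let $\rho(x)=x(1-x)$ and $Z=\rho(y_i)\partial_i$. Let $\phi_t$ be the flow of $Z$, and define

$$U_tv=v\circ\phi_t,\qquad E_t=U_t-I .$$

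Each $\phi_t$ is a smooth diffeomorphism of $\overline\Omega$ that preserves every face. Hence, for bounded $t$, the operators $U_t$ are uniformly bounded on $V$ and on the Lebesgue and Sobolev spaces used below.

**Proposition 1.** *Under Assumption 1, $\|E_t^ru\|_{H^2}\le Ct^s$ for all $u\in\mathcal Y$, all $0<t\le1$ and each coordinate $i$.*

Given a mesh of $[0,1]$, let $S_h$ be the space of $C^1$ piecewise polynomials of degree at most $r+1$ that vanish at $0$ and $1$. Put $V_h=S_h^{\otimes d}\subset V$.

**Proposition 2.** *Let Assumption 1 hold. For small $h$, there is a mesh with $O(h^{-1}|\log h|)$ intervals, of lengths between $h^C$ and $Ch$, such that each $u\in\mathcal Y$ has an approximation $u_h\in V_h$ with*

$$\|u-u_h\|_{H^2}\le Ch^s,\qquad\|u-u_h\|_{W^{\ell,\infty}}\le Ch^\gamma. \tag{6}$$

As trunks we take the tensor B-spline basis of $V_h$, so $p\le Ch^{-d}|\log h|^d$. A univariate $C^1$ B-spline is a polynomial plus boundedly many terms of the form $\sigma_2(x-x_j)$ times a polynomial. Since $\sigma_2$-networks multiply exactly, each $\mathcal T_k$ has bounded size.

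Each $\mathcal T_k$ is supported on boundedly many cells, and each cell meets boundedly many supports. Stability of B-splines [20, Chapter 5] and inverse inequalities give

$$h^C|\mathbf c|\le\|v_{\mathbf c}\|\le\|v_{\mathbf c}\|_{H^2}\le h^{-C}|\mathbf c|. \tag{7}$$

### 3.2 From sensor values to local problems

**Proposition 3.** *Let $\mathcal X$ be bounded in $H^s(\Omega)$, with $s>d/2$, and let $N\ge r$.*

*(a) There is a linear map $\mathcal P:\mathbb R^m\to L^\infty(\Omega)$ with $\|\mathcal Pz\|_{L^\infty}\le C|z|_\infty$ and $\|f-\mathcal P\mathcal Df\|\le CN^{-s}$ on $\mathcal X$. On each grid cube, $\mathcal Pz$ depends on at most $r^d$ entries of $z$.*

*(b) For $0<\eta<1$, there are $f_1,\dots,f_K\in\mathcal X$ with $\log K\le C\eta^{-d/s}$, and a ReLU network $(\omega_j)_{j\le K}$ of size $O(Km)$ and depth $O(K+\log m)$, with the following property. For $f\in\mathcal X$, the numbers $\omega_j(\mathcal Df)$ are nonnegative and sum to one, and*

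$$\omega_j(\mathcal Df)>0\ \Longrightarrow\ \|f-f_j\|\le C(\eta+N^{-s}).$$

*Proof.* (a) On each grid cube, use tensor Lagrange interpolation at a nearest block of $r^d$ sensors. The Bramble–Hilbert lemma, which also holds for fractional orders [21], bounds the local error by $CN^{-s}$ times the $H^s$ seminorm on a cube of side $r/N$. These cubes have bounded overlap, so we may sum the squares.

(b) The entropy estimate of Birman and Solomjak [22] gives an $\eta$-net of $\mathcal X$ in $L^\infty$ with $\log K\le C\eta^{-d/s}$. Set

$$\zeta_j(z)=\min\{1,\sigma_1(2-|z-\mathcal Df_j|_\infty/\eta)\},\qquad\omega_j=\max_{k\le j}\zeta_k-\max_{k<j}\zeta_k,$$

where an empty maximum is zero. These are ReLU networks of the stated size and depth. We have $0\le\omega_j\le\zeta_j$, and $\sum_j\omega_j=\max_j\zeta_j=1$ on $\mathcal D\mathcal X$. If $\zeta_j(\mathcal Df)>0$, then $|\mathcal D(f-f_j)|_\infty<2\eta$, and (a) finishes the proof. ∎

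### 3.3 From local problems to the branch network

**Lemma 1** (Yarotsky [19, Proposition 3 and Theorem 1]). *Let $0<\eta<1/2$. Multiplication on $[-1,1]^2$ can be approximated uniformly within $\eta$ by a ReLU network of size and depth $O(|\log\eta|)$. For fixed $e$ and $k$, each function in the unit ball of $W^{k,\infty}([0,1]^e)$ can be approximated within $\eta$ with size $O(\eta^{-e/k}|\log\eta|)$ and depth $O(|\log\eta|)$.*

The mesh has very thin cells, so an efficient iteration needs a preconditioner.

**Lemma 2.** *There is a symmetric positive definite matrix $\mathbf B$ such that*

$$|\mathbf c|_*^2:=\mathbf c^\top\mathbf B^{-1}\mathbf c\asymp\|v_{\mathbf c}\|_{H^2}^2. \tag{8}$$

*Multiplication by $\mathbf B$ is realized exactly by a ReLU network of size $O(p|\log h|)$ and depth $O(|\log h|)$.*

**Proposition 4.** *Under Assumption 1, there is $\delta>0$ with the following property. For small $h$, $N=\lceil1/h\rceil$ and any $f_0\in\mathcal X$, there is a ReLU network $\mathcal B^0:\mathbb R^m\to\mathbb R^p$ of depth $O(|\log h|^2)$ such that, for all $f\in\mathcal X$, we have $|\mathcal B^0(\mathcal Df)|\le h^{-C}$ and*

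$$\|\mathcal G_*(f)-\mathcal G_*(f_0)\|_{W^{\ell,\infty}}\le\frac\delta2\ \Longrightarrow\ \|\mathcal G_*(f)-v_{\mathcal B^0(\mathcal Df)}\|_{H^2}\le Ch^s.$$

*Its size is $O(p|\log h|^2)$ for polynomial $F$. For smooth $F$, it is $O(ph^{-\kappa})$ for any fixed $\kappa>0$.*

The difficulty is that stability holds in $H^2$, while linearization is accurate only in $W^{\ell,\infty}$. We clip the argument of the nonlinear remainder cell by cell. This produces a global contraction and leaves the residual of $u_h$ unchanged.

## 4. Further Discussion on Approximation Error

The exponent in Theorem 1 is optimal for every equation, provided that there are enough sources.

**Theorem 2.** *Let $\mathcal L$ be as in (5), and let Assumption 1(ii) hold. Suppose that, for some open cube $\Omega'\subset\Omega$ and $c_0>0$,*

$$\mathcal X\supset\{f_0+g:\ g\in C_c^\infty(\Omega'),\ \|g\|_{H^s}\le c_0\}.$$

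*Then every map (2), with arbitrary sensors, a continuous branch and arbitrary trunks in $H^2$, satisfies*

$$\mathcal E(\mathcal G)\ge c\min\{m,p\}^{-s/d}.$$

*In particular, $\mathcal E(\mathcal G)\ge c\,\mathcal N^{-s/d}$ for every DeepONet of total size $\mathcal N$.*

*Proof.* We use the antipodal argument of [23]. Let $k=\min\{m,p\}$. Place $k+1$ disjoint translates of a bump function of width $\asymp k^{-1/d}$ in $\Omega'$. On their span, $\|g\|_{H^r}\le Ck^{r/d}\|g\|$, and interpolation gives $\|g\|_{H^s}\le Ck^{s/d}\|g\|$. Hence $f_0\pm g\in\mathcal X$ on the sphere $\|g\|=ck^{-s/d}$ of this span.

The map $\mathcal G$ factors through a continuous map into $\mathbb R^k$. By the Borsuk–Ulam theorem, $\mathcal G(f_0+g)=\mathcal G(f_0-g)$ for some $g$ on the sphere. By (ii), $\mathcal L$ is Lipschitz on $\mathcal Y$ from $H^2$ to $L^2$. Therefore

$$2\|g\|\le C\|\mathcal G_*(f_0+g)-\mathcal G_*(f_0-g)\|_{H^2}\le2C\,\mathcal E(\mathcal G).\qquad∎$$

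Both examples in Section 2 satisfy these hypotheses. We next determine what (Y) gives on its own.

**Theorem 3.** *(a) Under (Y), for all large $\mathcal N$, some DeepONet with a ReLU branch and total size at most $\mathcal N$ satisfies $\mathcal E(\mathcal G)\le C(\log\mathcal N)^{-s/d}$.*

*(b) There are a linear operator $\mathcal L$ with constant coefficients and a set $\mathcal X$ with the following property. For all large $\mathcal N$, some solution map $\mathcal G_*$ satisfies (Y) with constants independent of $\mathcal N$, and every DeepONet with a ReLU branch and total size at most $\mathcal N$ has $\mathcal E(\mathcal G)\ge c(\log\mathcal N)^{-s/d}$.*

Part (a) removes the factor $\log\log\mathcal N$ from (3) and raises its exponent to $s/d$, with no new hypothesis. In part (b), $\mathcal L$ has a kernel and $\mathcal G_*$ is a Lipschitz selection of solutions. Thus condition (iii) cannot be dropped from Theorem 1.

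## 5. Generalization error

Consider a class of DeepONets with a common encoder. Following [2], we treat the two kinds of samples separately. Let $D_1,D_2\ge1$ bound the pseudo-dimensions

$$\operatorname{Pdim}\{R_\theta(f,\cdot)\}_\theta\le D_1\quad(f\in\mathcal X),\qquad\operatorname{Pdim}\{R_\theta(\cdot,y)\}_\theta\le D_2\quad(y\in\Omega).$$

As usual, estimators and suprema are assumed measurable.

**Theorem 4.** *(a) For $M,P\ge2$, $0<B<\infty$ and any sample-dependent $\theta_S$,*

$$\mathbb EL_D^B(\theta_S)\le4\,\mathbb EL_S^B(\theta_S)+CB^2\left(\frac{D_1\log P}P+\frac{D_2\log M}M\right).$$

*(b) Let Assumption 1 hold with $F$ polynomial, and let $K=\min\{M,P\}$ be large. Fix the encoder and trunks of Theorem 1 for $\varepsilon=K^{-s/(2s+d)}$. Let the branch range over all ReLU networks obeying the size and depth bounds there. If $\theta_S$ minimizes $L_S^1$ to within $1/K$, then*

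$$\mathbb EL_D^1(\theta_S)\le CK^{-\frac{2s}{2s+d}}(\log K)^{d+6}.$$

*If $\mathcal L$ is Lipschitz from bounded subsets of $H^2$ to $L^2$, the same bound holds when $\theta_S$ minimizes the untruncated loss $L_S$ to within $1/K$.*

When all residuals are bounded by $B$, the truncation has no effect. Part (a) then replaces the square roots in [2, Theorem 2] by first powers, at the price of the factor $4$. Using [24] for this purpose was suggested in [2].

## 6. Conclusion

For stable equations with polynomial nonlinearity and sources in an $H^s$ ball, the size needed for $H^2$ accuracy $\varepsilon$ lies between $c\varepsilon^{-d/s}$ and $C\varepsilon^{-d/s}|\log\varepsilon|^{d+2}$. Trunks of bounded size and a branch of polylogarithmic depth suffice. Greater depth cannot improve the exponent.

We have not closed the logarithmic gap. The constant $C$ includes the number of neighborhoods covering $\mathcal X$ and may be large. Theorem 4 concerns near-global minimizers and the truncated population loss, and we do not claim that its rate is optimal.

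## Appendix A. Proofs of Approximation Error

### A.1 Proof of Proposition 1

We need a form of Marchaud's inequality.

**Lemma 3.** *Let $U_t$ be uniformly bounded on a Banach space $X$ for bounded $t$. Suppose that $\|w\|_X\le C$ and $\|E_t^rw\|_X\le Ct^\beta$ for $0<t\le1$. If $1\le k\le r$, $0\le\beta'\le\beta$ and $\beta'<k$, then $\|E_t^kw\|_X\le C't^{\beta'}$ for $0<t\le1$.*

*Proof.* Use downward induction on $k$. The operator $E_{2t}^k-2^kE_t^k=((U_t+I)^k-2^kI)E_t^k$ is a polynomial in $U_t$ times $E_t^{k+1}$. Hence

$$\|E_t^kw\|_X\le2^{-k}\|E_{2t}^kw\|_X+Ct^{\beta'}.$$

Iterate until the step lies in $(1/2,1]$. This gives the bound $Ct^k+Ct^{\beta'}\sum_{j\ge0}2^{-j(k-\beta')}$. ∎

*Proof of Proposition 1.* Suppose that, for some $0\le\beta\le s$,

$$\|E_t^rJu\|\le Ct^\beta,\qquad0<t\le1. \tag{A.1}$$

This holds for $\beta=0$. We show that the exponent can be raised by a fixed amount.

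*Linear terms.* For a smooth scalar or matrix function $\Lambda(t,y)$, the discrete Leibniz rule gives

$$\Big|\sum_{j=0}^r(-1)^{r-j}\tbinom rj\Lambda(jt,\cdot)U_{jt}Ju-\Lambda(0,\cdot)E_t^rJu\Big|\le Ct|E_t^rJu|+C\sum_{k=0}^{r-1}t^{r-k}|E_t^kJu|.$$

By Lemma 3, $\|E_t^kJu\|\le Ct^{\min\{\beta,k-1/2\}}$ for $1\le k<r$. Since $r>\beta+1$, the right side has $L^2$ norm at most $Ct^{\beta+1/2}$.

The chain rule gives $JU_tu=\Lambda(t,\cdot)U_tJu$ with a smooth $\Lambda$ satisfying $\Lambda(0,\cdot)=I$. Apply the last estimate to this $\Lambda$, and also to $a_\alpha\circ\phi_t$. We obtain

$$\|JE_t^ru-E_t^rJu\|+\sum_\alpha\|E_t^r(a_\alpha D^\alpha u)-a_\alpha E_t^rD^\alpha u\|\le Ct^{\beta+1/2}. \tag{A.2}$$

*The nonlinear term.* Put $w(y)=(y,J_\ell u(y))$. By (ii), $w$ is bounded and $\|E_t^kw\|_{L^\infty}\le Ct^\gamma$ for $1\le k\le r$. Also $|E_t^ry|\le Ct^r$, so $\|E_t^rw\|\le Ct^\beta$. For $1\le k<r$, interpolation between $L^2$ and $L^\infty$ gives

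$$\|E_t^rw\|_{L^{2r/k}}\le Ct^{(k\beta+\gamma)/r}.$$

This exponent is less than $k$, because $r>\beta+1$. By Lemma 3, the function $A_k=\sum_{j=k}^r|E_t^jw|$ satisfies

$$\|A_k\|_{L^{2r/k}}\le Ct^{(k\beta+\gamma)/r}. \tag{A.3}$$

For fixed $y$, let $W(z)=\sum_{k=0}^r\binom zkE_t^kw(y)$. Then $W(j)=w(\phi_{jt}y)$ for $j=0,\dots,r$, and so

$$E_t^r(F\circ w)(y)=\int_{[0,1]^r}(F\circ W)^{(r)}(z_1+\dots+z_r)\,dz .$$

On $[0,r]$ we have $|W-w(y)|\le Ct^\gamma$, $|W^{(k)}|\le CA_k(y)$ and $W^{(r)}=E_t^rw(y)$. Faà di Bruno's formula yields

$$|E_t^r(F\circ w)-\nabla F(w)\cdot E_t^rw|\le Ct^\gamma|E_t^rw|+C\sum_{j\ge2}\ \sum_{\substack{k_1+\dots+k_j=r\\k_1,\dots,k_j\ge1}}A_{k_1}\cdots A_{k_j}.$$

By (A.3) and Hölder's inequality, each product has $L^2$ norm at most $Ct^{\beta+j\gamma/r}$. Using $|E_t^ry|\le Ct^r$ again, we get

$$\|E_t^r(F\circ w)-\nabla_\xi F(w)\cdot E_t^rJ_\ell u\|\le Ct^{\beta+\gamma/r}. \tag{A.4}$$

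*Use of stability.* Apply $E_t^r$ to $\mathcal Lu=f$. Since $\gamma/r\le1/2$, (A.2) and (A.4) give

$$\|\mathcal L'(u)E_t^ru-E_t^rf\|\le Ct^{\beta+\gamma/r}.$$

The operator $E_t^r$ is bounded on $L^2$ and has norm $O(t^r)$ from $H^r$ to $L^2$. Interpolation gives $\|E_t^rf\|\le Ct^s$. As $E_t^ru\in V$, condition (iii) implies

$$\|E_t^ru\|_{H^2}\le Ct^{\min\{s,\,\beta+\gamma/r\}}.$$

By (A.2), estimate (A.1) now holds with this new exponent. After $\lceil sr/\gamma\rceil$ steps the exponent is $s$. ∎

### A.2 Proof of Proposition 2

*The mesh.* Define $\tau$ by $\tau^{1/2-1/b}=h^s$. Put

$$\Theta=\log\Big(1+\frac1{2\tau}\Big),\qquad j_0=\lceil\Theta/h\rceil,\qquad x_j=\tau(e^{j\Theta/j_0}-1),\quad0\le j\le j_0 .$$

These nodes divide $[0,1/2]$; reflect them about $1/2$. The number and lengths of the intervals are as stated, and neighboring intervals have comparable lengths.

Let $\tilde I$ be the union of an interval $I$ and its neighbors. Call $I$ *inner* if $\tilde I\subset[\tau,1-\tau]$. For inner $I$, we have $|I|\le Ch\rho$ on $\tilde I$. For the other intervals, $\tilde I$ lies within distance $C\tau$ of $\{0,1\}$.

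*A quasi-interpolant.* Let $g_I$ be the $L^2(I)$ projection of $g$ onto polynomials of degree at most $r+1$. At each interior node, prescribe the value and slope of the projection on its right. At $0$ and $1$, prescribe the value zero and the slope of the adjacent projection. Add a cubic to each $g_I$ so that these data are attained. The result is $\Pi g\in S_h$.

For $a\le2$ and $\nu\in\{2,\infty\}$, scaling gives

$$\|(\Pi g)^{(a)}\|_{L^\nu(I)}\le C|I|^{-a}\|g\|_{L^\nu(\tilde I)}.$$

Also, $\Pi g=g$ on $I$ if $g$ is a polynomial of degree at most $r+1$ on $\tilde I$ that vanishes on $I\cap\{0,1\}$.

Let $g\in W^{a,\nu}(0,1)$, with $g(0)=g(1)=0$ if $a\ge1$. Let $g_0$ be a polynomial of degree less than $r$, required to vanish on $I\cap\{0,1\}$ if $a=0$. Then

$$\|(g-\Pi g)^{(a)}\|_{L^\nu(I)}\le C\|g^{(a)}-g_0\|_{L^\nu(\tilde I)}. \tag{A.5}$$

To see this, choose an endpoint $x_I$ of $I$, taking $0$ or $1$ if possible. Let $g_1$ be the $a$-fold antiderivative of $g_0$ whose derivatives of order less than $a$ agree with those of $g$ at $x_I$. Then $\Pi g_1=g_1$ on $I$, and $\|g-g_1\|_{L^\nu(\tilde I)}\le C|I|^a\|g^{(a)}-g_0\|_{L^\nu(\tilde I)}$. The scaling bound gives (A.5).

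Let $\Pi_i$ be $\Pi$ acting in the variable $y_i$. It commutes with derivatives in the other variables. For $v\in V$ and $|\alpha|\le2$, we apply (A.5) on lines, with $a=\alpha_i$ and $g=D^{\alpha-\alpha_ie_i}v$. If $a\ge1$, then $g$ is $v$ or a first tangential derivative of $v$, so it vanishes at both ends.

Taking $g_0=0$ shows that $\Pi_i$ is bounded in the $H^2$ norm on $V$, and in the $W^{\ell,\infty}$ norm on $V\cap W^{\ell,\infty}$. It maps $V$ into $V$, as one checks on sine polynomials.

For $u\in\mathcal Y$ and $|\alpha|\le\ell$, take $g_0$ to be the value of $D^\alpha u$ at $y_i=x_I$. This value is zero when $a=0$ and $x_I\in\{0,1\}$, as required. Hence

$$\|u-\Pi_iu\|_{W^{\ell,\infty}}\le Ch^\gamma. \tag{A.6}$$

*The $H^2$ estimate.* Let $\bar U_t=\int_0^1U_{tz}\,dz$, so that $Z\bar U_t=t^{-1}E_t$. Define the Steklov mean

$$\bar u=\sum_{j=1}^r(-1)^{j+1}\tbinom rj\bar U_{jh/r}^{\,r}u=u-\int_{[0,1]^r}(I-U_{h(z_1+\dots+z_r)/r})^ru\,dz .$$

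Then $\bar u\in V$ and $\|\bar u\|_{W^{2,b}}\le C$. Proposition 1 gives $\|u-\bar u\|_{H^2}\le Ch^s$. Moreover,

$$\|Z^k\bar u\|_{H^2}\le Ch^{s-r},\qquad0\le k\le r.$$

For $k=r$, this follows from Proposition 1. For $1\le k<r$, Lemma 3 gives the bound $Ch^{-k+\min\{s,k-1\}}\le Ch^{s-r}$. The case $k=0$ is immediate.

We have $\rho^{j+1}\partial_i^{j+1}=(Z-j\rho')\rho^j\partial_i^j$, and a commutator with $Z$ does not raise the order of a differential operator. By induction, $\rho^r\partial_i^rD^\alpha=\sum_{k\le r}Q_kZ^k$ for $|\alpha|\le2$, where each $Q_k$ has order at most two and polynomial coefficients. Thus

$$\|\rho^r\partial_i^rD^\alpha\bar u\|\le Ch^{s-r}.$$

Use (A.5) with a Taylor polynomial on inner intervals, and with $g_0=0$ on the others. Summing the squares, and applying Hölder's inequality in the boundary layer, gives

$$\|D^\alpha(\bar u-\Pi_i\bar u)\|\le Ch^r\|\rho^r\partial_i^rD^\alpha\bar u\|+C\tau^{1/2-1/b}\|\bar u\|_{W^{2,b}}\le Ch^s.$$

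Since $\Pi_i$ is bounded on $V$, it follows that $\|u-\Pi_iu\|_{H^2}\le Ch^s$.

Finally, set $u_h=\Pi_1\cdots\Pi_du$. Then

$$u-u_h=\sum_i\Pi_1\cdots\Pi_{i-1}(u-\Pi_iu).$$

The last estimate and (A.6) give (6). ∎

### A.3 Proof of Lemma 2

Let $\mathbf M$ and $\mathbf S$ be the matrices of $\int gg_1$ and $\int g''g_1''$ in the B-spline basis of $S_h$. Choose $\mathbf Q$ such that $\mathbf Q^\top\mathbf M\mathbf Q=I$ and $\mathbf Q^\top\mathbf S\mathbf Q$ is diagonal. The diagonal entries $\lambda$ lie in $[1,2^{j_1}]$ for some $j_1=O(|\log h|)$. Define

$$\mathbf R_j=(\mathbf M+2^{-j}\mathbf S)^{-1}\mathbf M(\mathbf M+2^{-j}\mathbf S)^{-1},\qquad\mathbf B=\sum_{j=0}^{j_1}2^{-j}\mathbf R_j^{\otimes d}.$$

Then $\mathbf R_j=\mathbf Q\operatorname{diag}((1+2^{-j}\lambda)^{-2})\mathbf Q^\top$. In the basis given by $\mathbf Q^{\otimes d}$, the form $\sum_i\|\partial_i^2v\|^2$ is diagonal with entries $\lambda_1+\dots+\lambda_d$. The form $\mathbf B^{-1}$ is diagonal with entries $1/\Sigma$, where

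$$\Sigma=\sum_{j=0}^{j_1}2^{-j}\prod_i(1+2^{-j}\lambda_i)^{-2}.$$

Let $\bar\lambda=\max_i\lambda_i$. The term with $\bar\lambda\le2^j<2\bar\lambda$ shows that $\Sigma\ge4^{-d}/(2\bar\lambda)$. On the other hand,

$$\Sigma\le\sum_{2^j\le\bar\lambda}2^j\bar\lambda^{-2}+\sum_{2^j>\bar\lambda}2^{-j}\le4/\bar\lambda .$$

Together with (4), this proves (8).

Each $\mathbf M+2^{-j}\mathbf S$ is positive definite and block tridiagonal, with blocks of bounded size. We apply its inverse by cyclic reduction. Eliminating the odd-numbered blocks leaves a system of the same type and half the size. Both the elimination and the back substitution are sparse linear maps. Recursion gives a network of size $O(\dim S_h)$ and depth $O(|\log h|)$.

Applying these networks along all coordinate lines realizes $\mathbf R_j^{\otimes d}$ with size $O(p)$. The terms of $\mathbf B$ are computed in parallel. ∎

### A.4 Proof of Proposition 4

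*The clipped equation.* Let $u_0=\mathcal G_*(f_0)$, let $v_0\in V_h$ be its approximation from (6), and put $A=\mathcal L'(u_0)$. Then

$$\mathcal Lv=Av+F_0(y,J_\ell v),\qquad F_0(y,\xi)=F(y,\xi)-\nabla_\xi F(y,J_\ell u_0(y))\cdot\xi .$$

For $|\xi-J_\ell u_0(y)|\le1$, we have $|\nabla_\xi F_0(y,\xi)|\le C|\xi-J_\ell u_0(y)|$.

Let $g$ be a piecewise polynomial of degree at most $r+1$ in each variable. On each cell, expand $g$ in tensor Legendre polynomials of mean square one, and clip each coefficient to $[-\delta,\delta]$. Call the result $\chi g$; on vectors, $\chi$ acts componentwise. Then

$$\|\chi g-\chi g_1\|\le\|g-g_1\|,\qquad\|\chi g\|_{L^\infty}\le C\delta,\qquad\chi g=g\ \text{ if }\|g\|_{L^\infty}\le\delta .$$

The constant does not depend on the shape of the cell. For $v\in V_h$, define

$$\widetilde{\mathcal L}v=Av+F_0\big(y,\ J_\ell v_0+\chi J_\ell(v-v_0)\big).$$

The second argument of $F_0$ lies within $C(\delta+h^\gamma)$ of $J_\ell u_0$. So the last term is Lipschitz from $H^2$ to $L^2$ with constant $C(\delta+h^\gamma)$. By (iii), we can fix $\delta$, independently of $f_0$, so that for small $h$,

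$$\|\widetilde{\mathcal L}v-\widetilde{\mathcal L}v'-A(v-v')\|\le\tfrac12\|A(v-v')\|,\qquad v,v'\in V_h. \tag{A.7}$$

*The iteration.* Define

$$\mathbf g(\mathbf c)_k=(\widetilde{\mathcal L}v_{\mathbf c}-\mathcal P\mathcal Df,\ A\mathcal T_k),\qquad\Phi(\mathbf c)=\mathbf c-\vartheta\mathbf B\mathbf g(\mathbf c).$$

For $\psi\in L^2$ and $\mathbf b=((\psi,A\mathcal T_k))_k$, (8) gives

$$|\mathbf B\mathbf b|_*=\sup_{\mathbf e\ne0}\frac{(\psi,Av_{\mathbf e})}{|\mathbf e|_*}\le C\|\psi\|. \tag{A.8}$$

Let $\mathbf e=\mathbf c-\mathbf c'$. By (A.7), (iii) and (8),

$$\mathbf e^\top(\mathbf g(\mathbf c)-\mathbf g(\mathbf c'))\ge\tfrac12\|Av_{\mathbf e}\|^2\ge c|\mathbf e|_*^2 .$$

Expanding the square and using (A.7) and (A.8), we get

$$|\Phi(\mathbf c)-\Phi(\mathbf c')|_*^2\le(1-2c\vartheta+C\vartheta^2)|\mathbf e|_*^2 .$$

Fix $\vartheta>0$ small. Then $\Phi$ is a contraction on all of $\mathbb R^p$, with a factor $\varrho<1$ independent of $h$, $f$ and $f_0$.

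Let $\mathbf c_0=0$, and suppose that

$$|\mathbf c_{j+1}-\Phi(\mathbf c_j)|_*\le h^s\quad\text{for all }j. \tag{A.9}$$

By (A.8), $|\Phi(0)|_*\le C$. Hence $|\mathbf c_j|_*\le C$ for every $f\in\mathcal X$, and (7) gives $|\mathbf c_j|\le h^{-C}$.

Now let $u=\mathcal G_*(f)$ satisfy $\|u-u_0\|_{W^{\ell,\infty}}\le\delta/2$, and write $u_h=v_{\mathbf c^*}$. For small $h$, (6) gives $\|u_h-v_0\|_{W^{\ell,\infty}}\le\delta$. The clipping is therefore inactive at $u_h$. Since $u_h$ is bounded in $W^{\ell,\infty}$,

$$\|\widetilde{\mathcal L}u_h-\mathcal P\mathcal Df\|\le\|\mathcal Lu_h-\mathcal Lu\|+\|f-\mathcal P\mathcal Df\|\le Ch^s.$$

Thus $|\Phi(\mathbf c^*)-\mathbf c^*|_*\le Ch^s$, and so

$$|\mathbf c_j-\mathbf c^*|_*\le C\varrho^j+Ch^s.$$

After $O(|\log h|)$ steps, $\|u-v_{\mathbf c_j}\|_{H^2}\le Ch^s$.

*The network.* It remains to realize (A.9). The map $\mathbf c\mapsto((Av_{\mathbf c},A\mathcal T_k))_k$ has $O(p)$ nonzero entries, because $A$ is local. So does $z\mapsto((\mathcal Pz,A\mathcal T_k))_k$, because each support has diameter $O(h)$.

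The rest of $\mathbf g$ consists of $O(p)$ integrals, one for each pair of an index $k$ and a cell $Q$ in the support of $\mathcal T_k$. Each has the form

$$\Gamma(\mathbf z)=\int_QF_0\Big(y,\ J_\ell v_0+\sum_\nu z_\nu\psi_\nu\Big)A\mathcal T_k\,dy .$$

Here the $\psi_\nu$ are the vector-valued Legendre basis functions on $Q$. The vector $\mathbf z$ of clipped coefficients lies in $[-\delta,\delta]^e$, with $e$ fixed. It is computed exactly from $\mathbf c$ by a ReLU network of bounded size.

By (7) and (8), it suffices to approximate each $\Gamma$ within $h^{C'}$, for a fixed large $C'$.

If $F$ is polynomial, then $\Gamma$ is a polynomial of bounded degree with coefficients bounded by $h^{-C}$. After rescaling, Lemma 1 approximates it with size and depth $O(|\log h|)$.

If $F$ is smooth, then $\|\Gamma\|_{W^{j,\infty}}\le C_j\|A\mathcal T_k\|_{L^1}\le C_jh^{-C}$ for every $j$, with an exponent independent of $j$. Taking $j$ large in Lemma 1 gives size $O(h^{-\kappa/2})$ and depth $O(|\log h|)$.

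By Lemma 2, one step has depth $O(|\log h|)$. Its size is $O(p|\log h|)$ in the first case and $O(ph^{-\kappa/2})$ in the second. Composing $O(|\log h|)$ steps gives $\mathcal B^0$. ∎

### A.5 Proof of Theorem 1

The embedding $C^{\ell,\gamma}\subset C^\ell$ is compact. By Ehrling's lemma, (i) and (ii), there is $\eta_1>0$ such that, for $f,f'\in\mathcal X$,

$$\|f-f'\|\le\eta_1\ \Longrightarrow\ \|\mathcal G_*(f)-\mathcal G_*(f')\|_{W^{\ell,\infty}}\le\delta/2 .$$

Let $N=\lceil1/h\rceil$. Apply Proposition 3(b) with a fixed $\eta$ so small that $C(\eta+N^{-s})\le\eta_1$ for small $h$. The number $K$ of centers is then independent of $h$.

Let $\mathcal B^j$ be the network of Proposition 4 for the center $f_j$. Whenever $\omega_j(\mathcal Df)>0$, it approximates $\mathcal G_*(f)$ within $Ch^s$. By convexity, so does the function with coefficient vector

$$\sum_{j=1}^K\omega_j(\mathcal Df)\,\mathcal B^j(\mathcal Df).$$

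This expression has $Kp$ products, and all factors are bounded by $h^{-C}$. By Lemma 1 and (7), replacing the products by ReLU networks adds size $O(p|\log h|)$, depth $O(|\log h|)$ and $H^2$ error $h^s$.

For polynomial $F$, the branch therefore has size

$$O(m+p|\log h|^2)=O(h^{-d}|\log h|^{d+2}).$$

For smooth $F$, its size is $O(h^{-d-\kappa})$ for any fixed $\kappa>0$. Take $h=c\varepsilon^{1/s}$. ∎

### A.6 Proof of Theorem 3

We use the following bound [25, Theorem 8.3]. If $K\ge q$, then $K$ polynomials of degree at most $D$ in $q$ variables produce at most $2(2eKD/q)^q$ patterns of positivity. The next lemma is the layer-by-layer argument of [26].

**Lemma 4.** *Let $m,p,L\le q$. Fix $z_1,\dots,z_K\in\mathbb R^m$ and polynomials $g_1,\dots,g_K$ on $\mathbb R^p$ of degree at most $D$, where $D\ge1$. As $\mathcal B$ ranges over ReLU networks of size at most $q$ and depth at most $L$, the vector $(\mathbf 1[g_j(\mathcal B(z_j))>0])_j$ takes at most $(2qKD)^{CqL}$ values.*

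*Proof.* There are at most $(2q)^{Cq}$ graphs. Fix one, and partition its parameter space layer by layer. Once the activation patterns of the earlier layers are fixed, the preactivations of the next layer at the $K$ inputs are at most $qK$ polynomials of degree at most $L$. Each layer therefore multiplies the number of pieces by at most $2(2eKL)^q$. On each final piece, the functions $g_j(\mathcal B(z_j))$ are polynomials of degree at most $DL$. One more application of the pattern bound proves the claim. ∎

*Proof of (a).* Apply Proposition 3(b) with $\eta=\varepsilon$ and $N\asymp\varepsilon^{-1/s}$. The solutions are bounded in $W^{3,\infty}$. So each $\mathcal G_*(f_j)$ lies within $\varepsilon$ in $H^2$ of a tensor cubic spline $v_j$ on one uniform mesh, with $p\le C\varepsilon^{-d}$.

Set $\mathcal G(f)=\sum_j\omega_j(\mathcal Df)v_j$. Its B-spline coefficients are linear in the $\omega_j$. Its total size is therefore $O(K(m+p))\le\exp(C\varepsilon^{-d/s})$. Condition (i) gives $\mathcal E(\mathcal G)\le C\varepsilon$. ∎

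*Proof of (b).* Let $\mathcal L=-\Delta-4\pi^2d$ and $e_k=\prod_i\sqrt2\sin(2\pi k_iy_i)$ for $k\in\mathbb N_+^d$. Then $\mathcal Le_{\mathbf 1}=0$. Let $\mathcal X$ be the unit $H^s$ ball of the closed span of $\{e_k:k\ne\mathbf 1\}$.

On this span, the inverse $\mathcal K$ of $\mathcal L$ is periodic convolution with $\int_0^\infty e^{4\pi^2dt}H_t\,dt$. Here $H_t$ is the heat kernel of $\mathbb T^d$ with the modes $|k|^2\le d$ removed. Since $\|H_t\|_{L^1}\le Ce^{-4\pi^2(d+1)t}$, the operator $\mathcal K$ is bounded in $W^{n,\infty}$. It is also bounded from $L^2$ to $H^2$. Thus, for every $\varphi:\mathcal X\to[-1,1]$ that is $1$-Lipschitz in $L^2$, the map

$$\mathcal G_*(f)=\mathcal Kf+\varphi(f)e_{\mathbf 1}$$

solves (1) and satisfies (Y) with uniform constants.

For each $j$, the set $\mathcal X$ contains a $j$-dimensional $L^2$ ball of radius $2\eta$, where $\eta=cj^{-s/d}$. By comparison of volumes, it contains $K=2^j$ points at mutual distance at least $\eta$. Any assignment of the values $\pm\eta/2$ to these points extends to an admissible $\varphi$.

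Suppose that each of the resulting maps is approximated with error less than $\eta/2$ and total size at most $\mathcal N$. Since $(\mathcal G_*(f),e_{\mathbf 1})=\varphi(f)$, the functions $f\mapsto(\mathcal G(f),e_{\mathbf 1})$ realize all $2^K$ sign patterns. Each is a ReLU network in $\mathcal Df$ of size $O(\mathcal N)$, and there are at most $\mathcal N$ encoders. Lemma 4 gives

$$2^K\le(2\mathcal NK)^{C\mathcal N^2},$$

so $K\le C\mathcal N^3$. This fails for $j=\lceil4\log_2\mathcal N\rceil$ and large $\mathcal N$. Hence one of the maps requires error at least $\eta/2\ge c(\log\mathcal N)^{-s/d}$. ∎

## Appendix B. Proofs of Generalization Error

**Lemma 5.** *Let $\mathcal F$ be a class of functions on a subset of a Euclidean space, bounded by $B$ and of pseudo-dimension at most $D$, where $D\ge1$. For i.i.d. $X_1,\dots,X_K$ with $K\ge2$,*

$$\mathbb E\sup_{g\in\mathcal F}\Big(\mathbb Eg(X_1)^2-\frac2K\sum_ig(X_i)^2\Big)\le\frac{CB^2D\log K}K .$$

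*Proof.* Scale to $B=1$. Apply [24, Theorem 11.4] with response zero, $\epsilon=1/2$ and $\alpha=\beta=t/2$. The supremum exceeds $t\in(0,1]$ with probability at most $14\,N_1(t/80)e^{-Kt/5136}$, where $N_1$ is the uniform empirical $L^1$ covering number. By [24, Theorem 9.4], $N_1(t/80)\le(C/t)^{CD}$. Integrate this tail bound from $t=CD\log K/K$. ∎

*Proof of Theorem 4.* (a) Put

$$L_M^B(\theta)=\frac1M\sum_i\int_\Omega\min\{R_\theta(f_i,y)^2,B^2\}\,dy .$$

Clipping the residuals to $[-B,B]$ does not increase their pseudo-dimension. For fixed $y$, the residual depends on $f$ only through the vector $(\mathcal Df,f(y))$. Moving the supremum inside the integral over $y$ and applying Lemma 5 gives

$$\mathbb E\sup_\theta(L_D^B-2L_M^B)\le CB^2D_2\log M/M .$$

Conditioning on the $f_i$ and moving the supremum inside the sum over $i$ gives

$$\mathbb E\sup_\theta(L_M^B-2L_S^B)\le CB^2D_1\log P/P .$$

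Add twice the second inequality to the first.

(b) For fixed $f$ and $y$, the residual is a polynomial of bounded degree in the branch output $\mathbf c\in\mathbb R^p$. The pattern bound in Section A.6 gives $D_1\le Cp$. Lemma 4, with depth $O(\log^2K)$, gives $D_2\le Cq\log^3K$. Hence

$$\frac{D_1\log P}P+\frac{D_2\log M}M\le\frac{C\varepsilon^{-d/s}(\log K)^{d+6}}K=C\varepsilon^2(\log K)^{d+6}.$$

Let $\theta^*$ be the network of Theorem 1. By (ii) and the local Lipschitz continuity of $F$,

$$\min\{|R_{\theta^*}(f,y)|,1\}\le C\,|J(\mathcal G_{\theta^*}(f)-\mathcal G_*(f))(y)|$$

for almost every $y$. So $L_D^1(\theta^*)\le C\varepsilon^2$. A near-minimizer of $L_S^1$ therefore satisfies $\mathbb EL_S^1(\theta_S)\le C\varepsilon^2+1/K$, and (a) gives the result.

Under the additional Lipschitz hypothesis, $L_D(\theta^*)\le C\varepsilon^2$. A near-minimizer of $L_S$ then satisfies

$$\mathbb EL_S^1(\theta_S)\le\mathbb EL_S(\theta_S)\le C\varepsilon^2+1/K,$$

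and (a) applies again. ∎
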